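# The Price of Preventing Key Substitution with a Black-Box Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a key substitution attack, an intruder makes someone else's signature valid under a different public key. The standard generic remedy, the BUFF transform, adds $2\lambda$ bits to each signature at security level $\lambda$. We study the least possible cost of a remedy that uses the underlying scheme as a black box, in the classical random oracle model.

We show that $\lambda+O(\log\lambda)$ additional bits suffice, even when the intruder chooses all the keys. Conversely, a transform making $q$ oracle calls must add $\lambda-O(\log q)$ bits, on underlying schemes with long enough keys, to prevent duplicate signature key selection. The same holds for attacks on destructive exclusive ownership. This lower bound covers every transform whose verifier checks a fresh signature of the underlying scheme. It also covers every transform, whatever its design, whose verifier makes $o(\lambda/\log q)$ calls. Some proviso of this kind is necessary.

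## 1 Introduction

A signature is expected to show that a document was approved, and also to show who approved it. Unforgeability under chosen-message attacks [11] addresses only the first expectation. It considers one honestly generated key, and says nothing about the other keys under which a signature may verify.

Blake-Wilson and Menezes [4] exploited this gap against the Station-to-Station protocol. In their *duplicate signature key selection* (DSKS) attack, the intruder sees a signed message and finds a second key for it. Menezes and Smart [14] studied this attack under the name of key substitution. Pornin and Stern [15] introduced *destructive exclusive ownership* (DEO), where the intruder changes the message as well. Chevalier and Kourjieh [5] added both operations to the symbolic intruder and proved that reachability remains decidable. Jackson *et al.* [13] later found attacks on real protocols with richer symbolic models.

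**Generic countermeasures.** As recalled in [5], the classical attacks are stopped by signing the public key with the message. This costs no space, but it fails when the scheme has *weak keys*, which accept too many signatures [15]. It can be justified under further hypotheses on the scheme, such as message-bound signatures [8].

The BUFF transform of Cremers *et al.* [6] needs no such hypothesis. It appends a collision-resistant hash of the key and the message, hence $2\lambda$ bits. NIST has since listed exclusive ownership among the desirable properties of post-quantum signatures (see [7]).

This leaves the question of what a generic countermeasure has to cost. A cleverer transform might test for weak keys, ask for evidence that keys were generated honestly, or exploit the redundancy already present in a signature. To our knowledge, no lower bound excluded a transform that adds nothing at all.

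**Results.** We prove that the cost is $\lambda$ bits up to logarithmic terms, for black-box transforms in the classical random oracle model and under the proviso in item 2.

1. There is a transform that adds $\lambda+O(\log\lambda)$ bits, preserves unforgeability exactly, and binds a signature to one key and one message, even for malicious keys (Theorem 1). For $\lambda=128$ and signatures of at least 17 bytes, it adds 17 bytes where BUFF adds 32.
2. A transform that makes $q$ calls, and prevents forgery and either DSKS or DEO attacks, must add $\lambda-O(\log q)$ bits (Theorem 2 and Corollary 1). The proviso is that its verifier either checks a fresh signature of the underlying scheme (Definition 3) or makes at most $\lambda/(11\log(201q))$ calls.

The lower bound puts no restriction on the size of the new public key or on the encoding of signatures. The underlying schemes that witness it have keys 24 times as long as their signatures, or longer. We have not optimised this constant.

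**Related techniques.** Our encoding has the hash-then-mask shape of PSS-R [3]. The idea of avoiding the birthday bound by spreading a commitment over the payload comes from committing encryption, in particular from Bellare and Hoang [2].

One half of the lower bound is a forgery. It learns likely oracle calls, as in Impagliazzo and Rudich [12], and resamples the signing key, as in Barak and Mahmoody [1]. See also [9] for bounds on the cost of verification. We adapt that method to an oracle that itself provides signatures. The other half turns a bound on signature length into a key substitution attack, and is the main new argument.

**Outline.** Section 2 illustrates the attack. Section 3 defines transforms and their security, and Section 4 gives the construction. Section 5 introduces the schemes used for the lower bound, which is proved in Section 6. We conclude in Section 7.

## 2 An example of attack

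Suppose that a scheme has a sparse family of weak keys, each of which accepts every message-signature pair independently with probability $\rho$. Honest users almost never draw such a key, so the scheme can be unforgeable.

If the signer signs $(pk,m)$ instead of $m$, the intruder tries about $1/\rho$ weak keys until one accepts the signature. Suppose that the verifier also probes the key with $t$ pseudorandom strings, and refuses it if one is accepted. When $\rho=1/t$, a weak key passes this test with constant probability, and $O(t)$ attempts still suffice.

One could instead publish many keys, and reveal the secret keys of a subset chosen by hashing. The intruder then plants a single weak key. With inverse-polynomial probability this key is not opened and is the one used for the message.

Appending a $\delta$-bit hash of $(pk,m)$ does help, since it multiplies the number of attempts by $2^\delta$. But an intruder who chooses both keys finds two weak keys with the same hash in about $2^{\delta/2}$ attempts, and then a string that both accept. We shall see that the factor $2^\delta$ is inherent, while the birthday attack can be avoided.

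## 3 Formal setting

### 3.1 Basic notions

We write $\log$ for the logarithm in base 2, and fix $n\ge16$. A *base scheme* consists of three oracles:

- $\mathrm{Gen}(x)$ returns the public key of a secret key $x$. We call $x$ a *seed*, and honest users choose it uniformly.
- $\mathrm{Sig}(x,\mu)$ returns an $n$-bit signature of $\mu$.
- $\mathrm{Ver}(y,\mu,s)$ is deterministic, and returns 1 on honest signatures.

The oracles may be drawn from a distribution. They come with a *description*, a string given to the intruder, which stands for knowledge specific to the scheme. Hash functions are random oracles independent of the base scheme. Intruders are limited only by their number of calls, signing requests included. Arguments have bounded length, so all probability spaces are finite.

### 3.2 Transforms

**Definition 1 (Transforms).** A *transform* $T$ is a triple $(\mathrm{Gen}',\mathrm{Sig}',\mathrm{Ver}')$ of algorithms that call the base scheme and the hash functions. They may depend on the security level and on the lengths of seeds, keys and signatures, but do not receive the description. Signing is stateless and verification is deterministic. The new signatures have $\ell=n+\delta$ bits, and $\delta$ is the *overhead*.

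We pad signatures if necessary so that $\delta\ge0$. An *honest run* generates keys $(pk,sk)$, computes a signature $\sigma$ of a uniformly random message $m$, and verifies it. We require that it accepts with probability at least $0.99$.

Let $q\ge2$ bound the sum of the worst-case numbers of calls of the three algorithms, and let $v\ge1$ bound that of $\mathrm{Ver}'$. In the lower bound we assume that every call $\mathrm{Sig}(x,\mu)$ is immediately preceded by the call $\mathrm{Gen}(x)$. This at most doubles the number of calls, and $q$ and $v$ are counted with this convention. If the two answers are $y$ and $s$, we say that the call *produces* the triple $(y,\mu,s)$.

### 3.3 Attacks

The *forgery* game is the usual chosen-message game. A *strong* forgery only needs a new message-signature pair. In the next two games the intruder receives $(pk,m,\sigma)$ from an honest run.

- **DSKS.** It must output $pk'\ne pk$ with $\mathrm{Ver}'(pk',m,\sigma)=1$.
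- **DEO.** It must output $pk'\ne pk$ and $m'\ne m$ with $\mathrm{Ver}'(pk',m',\sigma)=1$.

As in [6], no matching secret key is requested. In the *binding* game the intruder chooses everything: it must output one signature that is valid for two distinct pairs $(pk,m)$ and $(pk',m')$. A successful DSKS or DEO attack gives such a signature.

**Definition 2 (Security).** Let $2\le\lambda\le n-10$. Call a base scheme *strong* if $Q$ calls, the final verification included, yield a strong forgery with probability at most $2Q/2^n$. A transform is *$\lambda$-secure for DSKS* if, over every strong base scheme, intruders making at most $2^\lambda$ calls win each of the forgery and DSKS games with probability less than $1/8$. Security for DEO is defined likewise.

This is a weak requirement, which strengthens the lower bound. Our construction satisfies more.

## 4 A transform with short signatures

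Let $H$ and $G$ be hash functions with $r$-bit outputs. If $n<r$, base signatures are padded with zeros to $r$ bits, and the verifier checks the padding. Keys are unchanged. We write $c$ for an injective encoding of $(pk,m)$, and call it the *context*.

To sign, compute a base signature $s$ of $m$ and split it as $s=a\|b$ with $|a|=r$. Output
$$
\sigma=(t,u,b),\qquad t=H(c,s),\qquad u=a\oplus G(c,t).
$$
To verify, recover $s=(u\oplus G(c,t))\|b$, and check that $H(c,s)=t$ and that $s$ is a valid base signature of $m$.

**Theorem 1.** *This transform has signatures of $\max(n,r)+r$ bits, and preserves unforgeability and strong unforgeability without loss. Let $k\ge3$ satisfy $k!\ge2^{3r}$. Over any base scheme, an intruder wins the binding game with probability at most*
$$
(2k+1)\,Q/2^r,
$$
*where $Q$ counts its hash calls and those of the two final verifications.*

*Proof.* For a fixed context, the encoding is a bijection between valid base signatures and valid new signatures, publicly computable in both directions. This proves the claims on forgery.

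For binding we may assume $kQ\le2^r$, since otherwise the bound is trivial. When a context $c$ first occurs in a hash call, we *open* it by giving the whole table $G(c,\cdot)$ to the intruder. At most $Q$ contexts are opened. For an open $c$ and $a\in\{0,1\}^r$, define the *curve*
$$
\Gamma_{c,a}=\{(t,\ a\oplus G(c,t)) : t\in\{0,1\}^r\}.
$$
A new call $H(c,a\|b)$ selects a uniform point of $\Gamma_{c,a}$. To win, the intruder needs two calls with different contexts that select the same point.

We stop the game if one of three events occurs. We use the fact that, among independent events whose probabilities sum to at most 1, at least $k$ occur with probability at most $1/k!$.

1. *Two curves with different contexts share $k$ points.* When the later context is opened, $G(c,t)\oplus G(c',t)$ is uniform, independently for each $t$. A union bound over pairs of contexts and over $a\oplus a'$ gives probability at most $Q^22^r/k!$.
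2. *When a context is opened, one of its curves contains $k$ points selected earlier.* For a fixed curve, the events for different $t$ are independent, and their probabilities sum to at most $Q/2^r$. This gives at most $Q2^r/k!$.
3. *After its context is opened, a curve receives $k$ points from calls with other contexts.* While event 1 has not occurred, each such call lands on a fixed curve with conditional probability at most $k/2^r$. This gives at most $Q2^r\binom Qk(k/2^r)^k\le Q2^r/k!$.

The total is at most $3Q^22^{-2r}\le Q/2^r$. As long as the game continues, every curve contains fewer than $2k$ points selected in other contexts. Each call to $H$ therefore selects such a point with probability at most $2k/2^r$. ∎

**Remark.** One can take $k=r$ when $r\ge22$. For $r=136$ one can take $k=83$, and the bound is below $Q/2^{128}$. This bound is linear in $Q$, whereas that of BUFF is quadratic. Both require about $2^\lambda$ calls for a constant probability of success.

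## 5 A model of weak keys

### 5.1 Construction

Fix $\kappa\ge12n$. Seeds and public keys have $2\kappa$ bits, and the messages of honest runs have $\kappa$ bits. Let $K$ be a random function from seeds to keys, and let $S$ be a random function with $n$-bit values. The base scheme $\mathcal B_0$ is
$$
\mathrm{Gen}(x)=K(x),\qquad \mathrm{Sig}(x,\mu)=S(K(x),\mu),\qquad \mathrm{Ver}(y,\mu,s)=[\,s=S(y,\mu)\,].
$$

The scheme $\mathcal B_\rho$ has in addition a uniform string $\pi\in\{0,1\}^\kappa$, which is its description. It also has a table $W$ of independent bits, each equal to 1 with probability $\rho$. A seed is *weak* if it begins with $\pi$, and a key is *weak* if it is the image of a weak seed. The only change is that $\mathrm{Ver}(y,\mu,s)$ also returns 1 when $y$ is weak and $W(y,\mu,s)=1$.

### 5.2 Properties of the model

**Lemma 1.** *The schemes $\mathcal B_0$ and $\mathcal B_\rho$ are strong.*

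*Proof.* Let $x_0$ and $y_0$ be the honest seed and key. Consider the game in which $y_0$ is independent of $K$ and $x_0$, and verification under $y_0$ accepts only the pairs issued by the signer. This game cannot be won. It agrees with the real game until one of the following happens:

- $x_0$ or $y_0$ is weak, with probability at most $2\cdot2^{-\kappa}$;
- the intruder submits $x_0$, or another non-weak seed mapped to $y_0$, with probability at most $2Q2^{-2\kappa}$;
- it submits $(y_0,\mu,S(y_0,\mu))$ before $\mu$ is signed, with probability at most $Q2^{-n}$.

The sum is at most $2Q/2^n$. ∎

Let $\mathcal I$ be the following stateful oracle. Calls to $\mathrm{Gen}$, $\mathrm{Sig}$ and the hash functions receive independent uniform answers, repeated when a call is repeated. A call to $\mathrm{Ver}$ returns 1 exactly when its triple was produced earlier.

**Lemma 2.** *In an experiment with $N$ calls to $\mathcal B_0$ and the hash functions, $\mathrm{Ver}$ accepts a triple not produced earlier with probability at most $N2^{-n}$. Replacing $\mathcal B_0$ by $\mathcal I$ changes the law of the experiment by at most $N2^{-n}+N^22^{-2\kappa}$ in statistical distance.*

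*Proof.* Let $\mathrm{Ver}$ accept only triples produced earlier. Its answers then reveal nothing about the unread entries of $S$, so each call differs from the real one with probability at most $2^{-n}$. Unless two submitted seeds have the same key, distinct calls to $\mathrm{Sig}$ read distinct entries of $S$. The modified oracle then behaves as $\mathcal I$. ∎

We now say what it means for a verifier to check a fresh base signature.

**Definition 3 (Faithful transforms).** An honest run is *faithful* if it accepts and, during the verification, some call $\mathrm{Ver}(y,\mu,s)$ returns 1 with the following properties:

- $\mathrm{Gen}'$ obtained $y$ from a call $\mathrm{Gen}(x)$;
- $\mathrm{Gen}'$ did not call $\mathrm{Sig}(x,\mu)$;
- $\mathrm{Ver}'$ never submits the seed $x$.

The first such $x$ is the *signing seed* of the run. A transform is *faithful* if its honest run over $\mathcal B_0$ is faithful with probability at least $1/4$.

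The transforms of [6], [15] and Section 4 are faithful. The next lemma describes the transforms that are not. Call an honest run *inert* if it accepts, and every triple accepted by $\mathrm{Ver}$ during the verification either was produced by $\mathrm{Gen}'$ or has a key that $\mathrm{Ver}'$ obtains from one of its own calls to $\mathrm{Gen}$.

**Lemma 3.** *Suppose that $\delta\le n$, $q\le2^{n-10}$ and $T$ is not faithful. Then an honest run over $\mathcal B_0$ is inert with probability at least $0.73$.*

*Proof.* With probability at least $0.74$ the run accepts and is not faithful. Except with probability $q2^{-n}$, every accepted triple was produced by a call $\mathrm{Sig}(x,\mu)$. If such a run is not inert, then $\mathrm{Ver}'$ submits the key $K(x)$ of a seed $x$ that was used by $\mathrm{Sig}'$ alone.

Consider a call of $\mathrm{Sig}'$ that submits a new seed $x$. Run $\mathrm{Ver}'(pk,m,\cdot)$ on all $2^\ell$ strings, stopping any execution that submits $x$. At most $q2^\ell$ keys occur in these executions, and this set of keys is independent of $K(x)$. The remaining case thus has probability at most $q^22^{\ell-2\kappa}$. The two error terms sum to less than $0.01$. ∎

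## 6 A lower bound on the overhead

Our main result is the following alternative.

**Theorem 2.** *Let $T$ be a transform for seeds and keys of $2\kappa\ge24n$ bits, with $\delta\le n$ and $q\le2^{n-2}$.*

1. *If $T$ is faithful, then over $\mathcal B_{1/(2q)}$ an intruder making $O(2^\delta q^4\log q)$ calls wins the DSKS game with probability at least $1/8$. The same holds for the DEO game.*
2. *If $T$ is not faithful and $N=(201q)^{11v}\le2^{n-10}$, then over $\mathcal B_0$ an intruder making at most $N$ calls forges with probability at least $1/2$.*

We prove the two parts in turn, and then derive the bound on $\delta$.

### 6.1 First step: substitution of a key

Put $\rho=1/(2q)$ and $R=\lceil2400\,q^2\,2^\delta\ln(400q)\rceil$. Given $(pk,m,\sigma)$, the intruder runs $16q$ independent *batches*. In a batch it chooses, lazily, a set $X$ that contains each seed independently with probability $\rho$. It then makes $R$ *trials* of the following form.

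1. Run $\mathrm{Gen}'$ with fresh coins. Replace each seed of $X$ that it submits by a weak seed, drawn uniformly at its first use in this trial. Let $pk'$ be the resulting public key.
2. Let $m'=m$ for DSKS, and let $m'$ be a fresh uniform message for DEO.
3. Run $\mathrm{Ver}'(pk',m',\sigma)$, and abandon the trial if it submits a seed of $X$. The trial succeeds if it completes and $(pk',m')$ wins the game.

This takes at most $16q^2R$ calls. Only the seeds in $X$ are replaced, because the verifier may recompute some keys from their seeds.

The analysis has two ingredients. There are only $2^\ell$ signatures, so an independent honest key accepts $\sigma$ with probability at least about $2^{-\ell}$. A weak key multiplies this probability by about $2^n$.

To make this precise, let $\Omega$ be an instance of $\mathcal B_0$ together with the hash functions. For $p\in\{0,\rho\}$, a *$p$-generation* runs $\mathrm{Gen}'$ over $\Omega$ with one change. Each seed $x\in X$ receives, at its first use, a *private entry*. This consists of a uniform key $y$, a uniform table $S_x$ of signatures, and a table $W_x$ of independent bits of mean $p$. From then on,
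$$
\mathrm{Gen}(x)=y,\qquad \mathrm{Sig}(x,\mu)=S_x(\mu),\qquad \mathrm{Ver}(y,\mu,s)=[\,s=S_x(\mu)\,]\vee W_x(\mu,s).
$$
If two entries have the same key, the first one answers $\mathrm{Ver}$.

For DSKS, the *common data* are $(\Omega,X,m)$ and every generation uses the message $m$. For DEO, they are $(\Omega,X)$ and every generation draws its own message.

A generation *admits* a string $\sigma$ if the verification of $\sigma$, run with the generation's public key, message and private entries, satisfies three conditions:

- it accepts;
- it submits no seed of $X$;
- it obtains the answer 1 to a call $\mathrm{Ver}(y,\mu,s)$ from a private entry $x$ for which $\mathrm{Gen}'$ did not call $\mathrm{Sig}(x,\mu)$.

Let $g_p(\sigma)$ be the probability, given the common data, that a $p$-generation admits $\sigma$.

**Lemma 4.** *For all common data and all $\sigma$, we have $g_\rho(\sigma)\ge 2^n g_0(\sigma)/(6q)$.*

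*Proof.* Fix a transcript of a $0$-generation and of its verification that admits $\sigma$. The transcript lists the coins, the message and all oracle answers. For either value of $p$, its probability is a product. One factor accounts for the coins, the message and the keys of the private entries, and does not depend on $p$. There is then one factor for each pair $(x,\mu)$ consulted in a private entry.

Suppose that $j$ distinct strings were rejected at $(x,\mu)$. For $p=\rho$, the same answers are obtained if $S_x(\mu)$ satisfies the same constraints and $W_x$ vanishes on those strings. The factor is thus multiplied by at least $(1-\rho)^j$.

Now take a pair given by the third condition. It was never signed, neither by $\mathrm{Gen}'$ nor by the verification, yet some string $s$ was accepted. For $p=0$ its factor is $2^{-n}$. For $p=\rho$ it suffices that $S_x(\mu)$ avoids the $j$ rejected strings, that $W_x$ vanishes on them, and that $W_x(\mu,s)=1$. This has probability $(1-j2^{-n})(1-\rho)^j\rho$.

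There are at most $q$ rejections in all. The probability of the transcript is therefore multiplied by at least
$$
2^n\rho\,(1-q2^{-n})(1-\rho)^q\ \ge\ 2^n\cdot\frac1{2q}\cdot\frac34\cdot\frac12\ \ge\ \frac{2^n}{6q}.
$$
We conclude by summing over transcripts. ∎

Say that $X$ *suits* a faithful run if it contains the signing seed and none of the seeds submitted by the verification.

**Lemma 5.** *Consider an honest run and one batch over $\mathcal B_\rho$. The probability that the run is faithful, that $X$ suits it, and that the batch fails is at most $3/(400q)$.*

*Proof.* We first study a *separated* experiment. Its honest run is a $0$-generation, followed by signing and verification with that generation's private entries. Its trials are independent $\rho$-generations, each followed by its verification of $\sigma$, abandoned if it submits a seed of $X$.

If the run is faithful and $X$ suits it, the honest generation admits $\sigma$. Put $\theta=2^{-\ell}/(400q)$. The probability that it admits its own signature $\sigma$ while $g_0(\sigma)<\theta$ is at most
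$$
\sum_{\tau:\ g_0(\tau)<\theta}g_0(\tau)\ \le\ 2^\ell\theta=\frac1{400q}.
$$
If instead $g_0(\sigma)\ge\theta$, Lemma 4 gives $g_\rho(\sigma)\ge2^{-\delta}/(2400q^2)$. Given the common data, the trials' generations are independent of each other and of $\sigma$. By the choice of $R$, the probability that none admits $\sigma$ is then at most $1/(400q)$.

We now compare the two experiments. In both, we append to the honest run a verification of $\sigma$ under $pk$ for each message that the trials will use. There are at most $(2R+1)q\le2^{5n}$ calls in total. Write $C=2^{5n}$.

Sample the real oracle lazily. Identify the honest generation's private entries with the real entries of its seeds in $X$. Identify each trial's private entries with the real entries of its weak seeds. The experiments proceed identically until one of the events below occurs. We bound them in the separated experiment, where $\pi$, the drawn weak seeds and the keys of the other weak seeds are sampled independently of the execution.

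- **(a)** A newly drawn key equals a key that occurred earlier. The probability is at most $C^22^{-2\kappa}$.
- **(b)** An algorithm of $T$ itself submits a weak seed, or the intruder draws a weak seed twice, or the key of an undrawn weak seed occurs. The probability is at most $(C^2+2C)2^{-\kappa}$.
- **(c)** A trial submits the key of a private entry of an earlier generation. A trial depends on these uniform keys only through $\sigma$. A union bound over the values of $\sigma$ gives at most $2^\ell C^22^{-2\kappa}$.

For DEO we also exclude the event that some $m'$ equals $m$, of probability at most $C2^{-\kappa}$. Since $\kappa\ge12n$ and $\ell\le2n$, the total is at most $6\cdot2^{-2n}\le1/(400q)$.

Suppose that none of these events occurs and that a trial admits $\sigma$. Then its real verification accepts, and submits a key drawn during that trial. If $pk'$ were equal to $pk$, the same verification would already have been performed at the end of the honest run. That key would then have occurred before it was drawn, which is event (a). Hence $pk'\ne pk$ and the trial succeeds. Adding the three bounds proves the lemma. ∎

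*Proof of Theorem 2(1).* Fix the oracles and a faithful honest run. The set $X$ suits it with probability at least $\rho(1-\rho)^q\ge1/(4q)$. Let $\beta$ be the conditional probability that a batch succeeds. If $\beta<1/(8q)$, then with conditional probability at least $1/(8q)$ the set $X$ suits the run and the batch fails. Lemma 5 therefore gives
$$
\Pr\left[\text{the run is faithful and }\beta<\tfrac1{8q}\right]\le 8q\cdot\frac3{400q}=0.06 .
$$
An honest run meets a weak seed or key with probability at most $2q2^{-\kappa}$. Over $\mathcal B_\rho$ it is thus faithful with probability at least $0.24$. Hence $\beta\ge1/(8q)$ with probability at least $0.18$. The $16q$ batches are independent given the oracles and the run, so the intruder wins with probability at least $0.18\,(1-e^{-2})>1/8$. ∎

### 6.2 Second step: forgery against the other transforms

We now work over $\mathcal B_0$, under the hypotheses of part 2. An *item* is either a call to $\mathrm{Gen}$, $\mathrm{Sig}$ or a hash function, or a triple $(y,\mu,s)$. To *submit* an item is to make the call, or to call $\mathrm{Ver}$ on the triple.

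Generate keys, and sign independent uniform messages $m_1,m_2,\dots$ and $m^*$. We use the following sets.

- $A_M$ consists of the calls to $\mathrm{Gen}$, $\mathrm{Sig}$ and the hash functions made during key generation and the first $M$ signings, and of the triples produced there. Thus $|A_M|\le2q(M+1)$.
- $V_i$ consists of the calls of these kinds made in the verification of the $i$-th signature, and of the triples accepted by $\mathrm{Ver}$ there. Thus $|V_i|\le v$.
- $V$ is defined in the same way for $m^*$, and $D_M=V_1\cup\dots\cup V_M$.

For a suitable $M$, whatever a new verification shares with the signer's past has already been exposed by earlier verifications.

**Lemma 6.** *There is an $M$ with $M+1\le(201q)^{10v-1}$ such that $V\cap A_M\subseteq D_M$ with probability at least $0.89$.*

*Proof.* Define $M_j$ by $M_j+1=(200q+1)^j$. Condition on the oracles, the keys and the first $M_j$ signings. Then $V$ and the later $V_i$ are independent and identically distributed. An item that belongs to $V$ with probability $p$ belongs to $V\setminus D_{M_{j+1}}$ with probability at most
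$$
p(1-p)^{M_{j+1}-M_j}\le\frac1{M_{j+1}-M_j}=\frac1{200q(M_j+1)} .
$$
So $V\cap A_{M_j}\subseteq D_{M_{j+1}}$ except with probability $0.01$.

If this inclusion holds but $V\cap A_{M_j}\not\subseteq D_{M_j}$, then $V$ meets $D_{M_{j+1}}\setminus D_{M_j}$. These differences are disjoint, so $V$ meets at most $v$ of them. Averaging over $0\le j<10v$ gives an index $j$ whose failure probability is at most $0.1+0.01$. ∎

Fix this $M$, and write $A=A_M$ and $D=D_M$. Let $w$ be the signer's view, that is, the coins, messages and oracle answers of key generation and of the $M$ signings. The intruder computes all conditional probabilities for the oracle $\mathcal I$, and gives up on any view that is impossible for $\mathcal I$. It proceeds in three phases.

**Phase 1.** Obtain signatures of $m_1,\dots,m_M$, and then verify them.

**Phase 2.** Let $E$ be the intruder's current view and $L$ the set of items it has submitted. While some item $z\notin L$ satisfies $\Pr[z\in A\mid E]\ge1/(100q)$, submit it. Give up if more than $4000q^2(M+1)$ steps are needed.

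**Phase 3.** Sample a view $\tilde w$ from the law of $w$ given $E$, and let $\tilde A$ be its set of items. A call is *hidden* if it belongs to $\tilde A\setminus L$, or if it is $\mathrm{Sig}(x,\mu)$ with $\mathrm{Gen}(x)\in\tilde A\setminus L$. Sign a uniform message $m^*$ with the secret key of $\tilde w$, simulating the oracles as follows.

- A call that already occurs in $\tilde w$, in $E$ or in the simulation receives the same answer.
- Any other hidden call receives a fresh uniform answer.
- The remaining calls to $\mathrm{Gen}$, $\mathrm{Sig}$ and the hash functions are forwarded to the real oracles.
- $\mathrm{Ver}$ accepts exactly the triples produced in $\tilde w$, in $E$ or earlier in the simulation.

Output $m^*$ and the resulting signature.

*Proof of Theorem 2(2).* The whole experiment makes at most $(201q)^2(M+1)\le N$ calls. By Lemma 2, passing between $\mathcal B_0$ and $\mathcal I$ costs at most $0.001$. We analyse the attack over $\mathcal I$.

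Each step of Phase 2 finds a new member of $A$ with conditional probability at least $1/(100q)$. The expected number of steps is thus at most $200q^2(M+1)$. By Markov's inequality the intruder gives up with probability at most $0.05$.

Consider first the *honest continuation* after Phase 2, in which the true signer signs $m^*$ and the signature is verified. Call it *good* if:

- the run formed by key generation, this signing and this verification is inert;
- $V\cap A\subseteq D$;
- distinct seeds have received distinct keys, and $m^*\notin\{m_1,\dots,m_M\}$.

Over the stateless oracle $\mathcal B_0$, the intruder's calls do not affect the first two conditions. By Lemmas 3, 6 and 2, the continuation over $\mathcal I$ is good with probability at least $0.73-0.11-0.002>0.61$.

Extend the simulation of Phase 3 to the verification of its output. Suppose for a moment that forwarded calls receive fresh uniform answers. Then $\tilde w$, $E$ and the simulation have the same joint law as $w$, $E$ and the honest continuation. The simulation is therefore good, with $\tilde A$ in place of $A$, with probability at least $0.61$.

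This simulation is also independent of $w$ given $E$, and it submits at most $q$ items. So if Phase 2 has ended normally, it submits an item of $A\setminus L$ with probability at most $0.01$. Calls outside $A\cup L$ do receive fresh uniform answers from $\mathcal I$. We can thus couple this simulation with the actual attack so that forwarded calls have the same answers, unless such an item is submitted.

Assume that the simulation is good and submits no item of $A\setminus L$. We show by induction that each call of the true final verification receives the simulated answer.

- *A call to $\mathrm{Gen}$, $\mathrm{Sig}$ or a hash function.* We have $V\cap\tilde A\subseteq D\subseteq L$, and a call $\mathrm{Sig}(x,\mu)$ in $V$ comes with $\mathrm{Gen}(x)\in V$. So the call is not hidden. It belongs to $L$ or was forwarded, and the answers agree.
- *A triple $z$ rejected in the simulation.* Suppose $z\in A$. Then $z\in L$, so the intruder submitted it and received 1. Since $\tilde w$ is consistent with $E$, the triple was produced in $\tilde w$ or in $E$, a contradiction. Hence the true signer did not produce $z$. Every triple really produced since then was also produced in $E$ or earlier in the simulation. The true answer is thus 0.
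- *A triple $z$ accepted in the simulation.* If $z\in\tilde A$ then $z\in D$, so it was really accepted in Phase 1. Otherwise it was produced by a call $\mathrm{Sig}(x,\mu)\notin\tilde A$, made in $E$ or earlier in the simulation. Inertness and the distinctness of keys give $\mathrm{Gen}(x)\in V$, so this call was not hidden. It was therefore really made, and produced the same triple. In both cases the true answer is 1.

The true verification thus accepts. Over $\mathcal B_0$ the intruder succeeds with probability at least $0.61-0.05-0.01-0.001>1/2$. ∎

### 6.3 Third step: the optimal overhead

**Corollary 1.** *Let $2\le\lambda\le n-10$.*

1. *There is a faithful transform with $q=O(1)$ and overhead $\lambda+O(\log\lambda)$ that is $\lambda$-secure for both DSKS and DEO.*
2. *Let $T$ be a transform for seeds and keys of $2\kappa\ge24n$ bits that is $\lambda$-secure for DSKS or for DEO. If $T$ is faithful, or if $v\le\lambda/(11\log(201q))$, then*
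$$
\delta\ \ge\ \lambda-4\log q-\log\log q-O(1).
$$

*Proof.* For the first claim, apply Theorem 1 with $k=r=\lambda+\lceil\log\lambda\rceil+22$.

The second claim is trivial if $\delta>n$ or $q>2^{n-2}$. Otherwise Theorem 2 applies, and its base schemes are strong by Lemma 1. If $T$ were not faithful, the bound on $v$ would give $(201q)^{11v}\le2^\lambda\le2^{n-10}$, and the forgery of part 2 would contradict $\lambda$-security. So $T$ is faithful. The attack of part 1 must then make more than $2^\lambda$ calls, which gives the inequality. ∎

**Remark.** The proviso in the second claim cannot be dropped for all $n$. A transform may ignore the base scheme, build a stateless hash-based scheme [10], and apply Theorem 1 to it. Its signatures have a length polynomial in $\lambda$ and independent of $n$, so for large $n$ it has no overhead. For the same reason, dropping the proviso for all $n=O(\lambda)$ would imply a superlinear lower bound on the length of hash-based signatures. We do not prove such a bound.

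## 7 Conclusion

Among black-box transforms that are faithful, or whose verifier makes $o(\lambda/\log q)$ calls, preventing key substitution costs $\lambda$ bits per signature up to logarithmic terms. This is half the cost of BUFF. The cost is the same whether one only excludes DSKS attacks on a single honest signature or asks for binding under malicious keys. A cheaper countermeasure in this class has to rely on some property of the base scheme other than unforgeability, as in [8].

Our results concern classical oracle calls. We make no claim about quantum queries, or about non-resignability, which is a further goal of BUFF [6, 7]. It also remains open whether binding a signature to its message alone can be achieved with a smaller overhead.
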